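\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\usepackage{a4wide}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Rnn}{\mathbb{R}_{\ge 0}}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\size}[1]{\textsf{size}(#1)}

\begin{document}

\title{Sparsification of Finite-Valued Cost Functions\\ of Unbounded Arity: A Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsifiers for decomposable functions have been found for several classes of
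submodular and $k$-submodular functions. We carry out the classification for
all finite-valued core constraint languages on all finite domains, with
summands of arbitrary arity. If the language is tractable, then every sum of
non-negative functions that it expresses on $n$ variables has an efficiently
computable sparsifier of size $n^{4+o(1)}/\eps^2$. The exponent depends neither
on the language nor on the domain. For every other core, $2^{\Omega(n)}$
summands can be necessary. The main ingredient is a nearly tight bound on a
tractable cost function in terms of its pairwise min-marginals.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Bencz\'ur and Karger~\cite{BK96} showed that all cuts of a graph can be
approximated by a small reweighted subset of its edges. Since a cut function is
a sum with one term for each edge, it is natural to ask which other sums of
functions can be shortened in this way.

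Let $D$ be a fixed finite set of labels and let $E$ be a ground set of size $n$.
Consider a \emph{decomposable} function $F=\sum_{i=1}^N f_i$, where
$f_i:D^E\to\Rnn$. For $\eps\in(0,1)$, a vector $w\in\Rnn^N$ is an
\emph{$\eps$-sparsifier} if
\begin{equation}
 (1-\eps)F(x)\ \le\ \sum_{i=1}^N w_if_i(x)\ \le\ (1+\eps)F(x)
 \qquad\forall x\in D^E.
\end{equation}
We write $\size{w}$ for the number of nonzero entries of $w$. A function has
\emph{arity at most $r$} if it depends on at most $r$ of the $n$ variables.

Rafiey and Yoshida~\cite{RY22} sparsified submodular sums by sampling according
to the ratios
\begin{equation}
 p_i\ =\ \max_{x:\,F(x)\ne0}\frac{f_i(x)}{F(x)}.
\end{equation}
Kudla and \v{Z}ivn\'y~\cite{KZ23} called these the \emph{peak contributions} and
extended the analysis to arbitrary non-negative summands.

\begin{theorem}[\cite{RY22,KZ23}]\label{thm:sampling}
Let $\eps,\delta\in(0,1)$, $\widehat p_i\ge p_i$ and
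$\kappa=3\ln(2|D|^n/\delta)/\eps^2$. Independently for each $i$, set
$w_i=1/\kappa_i$ with probability $\kappa_i=\min\{1,\kappa\widehat p_i\}$, and
$w_i=0$ otherwise. Then $w$ is an $\eps$-sparsifier with probability at least
$1-\delta$, and $\mathbb{E}[\size{w}]\le\kappa\sum_i\widehat p_i$.
\end{theorem}

The difficulty is to bound and to estimate the $p_i$'s. They were approximated
in~\cite{KZ23} for monotone $k$-submodular functions of low curvature. For
submodular set functions, Kenneth and Krauthgamer~\cite{KK24} obtained
sparsifiers of size $O(n^3/\eps^2)$, which Bao et al.~\cite{BCCHZ26} improved to
$O(n^2\log n/\eps^2)$. Nearly linear size suffices in the symmetric and the
monotone case~\cite{JLLS23,KPS24}; see also~\cite{BBCPRZ26}. For constraint
satisfaction problems (CSPs), Brakensiek and Guruswami~\cite{BG25} characterised
sparsifiability by non-redundancy and chain length, and Khanna, Putterman and
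Sudan~\cite{KPS26} developed a theory for real-valued codes. Such
characterisations leave an extremal parameter to be determined for each class
of functions.

Submodularity and $k$-submodularity are two of many conditions that make
minimisation tractable in the framework of finite-valued CSPs. Thapper and
\v{Z}ivn\'y~\cite{TZ16} classified all finite-valued languages with respect to
minimisation. We give the corresponding classification for sparsification.

\paragraph{Contributions}
A \emph{language} $\Gamma$ is a finite set of rational-valued functions on
finite powers of $D$. The problem $\mathrm{VCSP}(\Gamma)$ asks to minimise a
non-negatively weighted sum of functions from $\Gamma$, each applied to some of
the variables. The language is a \emph{core} if for every $a\in D$ there is an
instance all of whose optimal solutions use $a$. Let $\Gamma_c$ consist of the
functions obtained from $\Gamma$ by fixing some arguments (possibly none) to
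labels. We call $f$ \emph{$\Gamma$-expressible} if
\begin{equation}\label{eq:express}
 f(x)\ =\ c+\min_y\Phi(x,y),
\end{equation}
where $c\in\mathbb{Q}$ and $\Phi$ is the objective function of an instance of
$\mathrm{VCSP}(\Gamma_c)$. The arity of $f$, the number of auxiliary variables
and the weights are all unrestricted.

Let $\omega$ be a probability distribution on commutative operations
$g:D^2\to D$, and let $\Omega$ be its support. Operations act on tuples
coordinatewise. We call $f$ \emph{$\omega$-convex} if
\begin{equation}\label{eq:convex}
 \sum_{g\in\Omega}\omega(g)f(g(x,y))\ \le\ \frac{f(x)+f(y)}2\qquad\forall x,y.
\end{equation}
If all functions in $\Gamma$ are $\omega$-convex, then $\omega$ is a
\emph{binary symmetric fractional polymorphism} of $\Gamma$. By~\cite{TZ16},
$\mathrm{VCSP}(\Gamma)$ is solvable in polynomial time if such an $\omega$
exists, and is NP-hard otherwise. Our main result is that, for cores, the same
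condition separates polynomial from exponential sparsifiers. It needs no
complexity assumption.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a core and let $1\le r\le n$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $\Gamma$ has a binary symmetric fractional polymorphism, and
let $\eta>0$. Every sum of non-negative $\Gamma$-expressible functions of arity
at most $r$ on $n$ variables has an $\eps$-sparsifier of size
\[
 O_{\Gamma,\eta}\!\left(\frac{r^{1+\eta}n^3}{\eps^2}\right),
\]
and hence of size $O_{\Gamma,\eta}(n^{4+\eta}/\eps^2)$. Given $r$ and the
expressions~\eqref{eq:express}, it can be found in randomised polynomial time.
\item Otherwise, there is a sum of $\binom nr$ non-negative $\Gamma$-expressible
functions of arity at most $r$ on $n$ variables such that every sparsifier
retains every summand.
\end{enumerate}
\end{theorem}

Thus a tractable core has cubic sparsifiers at every fixed arity. We show in
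Appendix~\ref{app:cubic} that the exponent $3$ cannot be lowered, already for
$r=3$. For unbounded arity, the best exponent valid for all tractable cores
lies between $3$ and $4$, and we do not determine it.

Part~(i) rests on an inequality about a single function. Call $\omega$
\emph{rigid} if $g(a,a)=a$ for all $g\in\Omega$ and $a\in D$, and for every
$a\in D$ there is an $\omega$-convex function $u_a:D\to\Rnn$ that vanishes
exactly at $a$. For $I\subseteq E$, let $x_I$ be the restriction of $x$ to $I$.
The \emph{min-marginal} of $f$ at a partial assignment $a\in D^I$ is
\begin{equation}
 f[a]\ =\ \min\{f(y): y\in D^E,\ y_I=a\}.
\end{equation}
We abbreviate $x_{\{e,e'\}}$ to $x_{ee'}$, allowing $e=e'$.

\begin{theorem}\label{thm:pairs}
For every rigid $\omega$ and every $\eta>0$ there is a constant $C$ such that
\begin{equation}\label{eq:pairs}
 f[x_S]\ \le\ C\,|S|^{1+\eta}\sum_{e\in S}\max_{e'\in S}f[x_{ee'}]
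\end{equation}
for all $\omega$-convex $f:D^E\to\Rnn$, all $x\in D^E$ and all non-empty
$S\subseteq E$.
\end{theorem}

As $f[x_{ee'}]\le f(x)$, the $O(n^2)$ pairwise min-marginals determine $f$
everywhere up to a factor $n^{2+o(1)}$. Inequality~\eqref{eq:pairs} is tight up
to the factor $C|S|^\eta$. Indeed, split $E$ into two halves and take the
directed cut function of all arcs from the first half to the second. Its maximum
is $n^2/4$, while its pairwise min-marginals are at most $1$.

The closest earlier result is the inequality
$f(x)\le\sum_{e,e'}f[x_{ee'}]$ for submodular set functions, essentially due to
Kenneth and Krauthgamer~\cite{KK24}. We follow their way of turning such an
inequality into sampling probabilities. To see why it holds, choose a tuple
$y^{ee'}$ attaining $f[x_{ee'}]$ and write
$x=\bigvee_e\bigwedge_{e'}y^{ee'}$. The same formula works for $k$-submodular
functions and on lattices, and in these special cases it gives a better bound
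than Theorem~\ref{thm:pairs}. A general $\omega$ provides neither a meet nor a
join. Its operations need not be associative, and their weights can be
arbitrarily small. A recursion that loses a constant factor in each of
$\log n$ rounds therefore gives an exponent that depends on $\omega$. Most of
our work goes into confining this dependence to the constant $C$.

Section~\ref{sec:algorithm} derives Theorem~\ref{thm:main}\,(i) from
Theorem~\ref{thm:pairs}, which is proved in Section~\ref{sec:marginals}.
Section~\ref{sec:hard} proves Theorem~\ref{thm:main}\,(ii).

\section{The Sampling Algorithm}
\label{sec:algorithm}

Fix a rigid $\omega$, a number $\eta>0$ and the constant $C$ from
Theorem~\ref{thm:pairs}. Algorithm~\ref{alg:main} applies to all non-negative
$\omega$-convex functions, whether or not they are expressible over a finite
language. We use the convention $0/0=0$.

\begin{algorithm}[htbp]
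\begin{algorithmic}[1]
\Require $\omega$-convex $f_1,\dots,f_N:D^E\to\Rnn$ of arity at most $r$;
 parameters $\eps,\delta\in(0,1)$
\Ensure Vector $w\in\Rnn^N$
\ForAll{$e,e'\in E$ and $a\in D^{\{e,e'\}}$}
 \State compute $f_1[a],\dots,f_N[a]$ and $T(a)\gets\sum_i f_i[a]$
\EndFor
\For{$i=1,\dots,N$}
 \State $\widehat p_i\gets Cr^{1+\eta}\sum_{e,e'\in E}\sum_{a\in D^{\{e,e'\}}}f_i[a]/T(a)$
\EndFor
\State \Return $w$, sampled as in Theorem~\ref{thm:sampling}
\end{algorithmic}
\caption{Sparsification from pairwise min-marginals}
\label{alg:main}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
The output $w$ of Algorithm~\ref{alg:main} is an $\eps$-sparsifier with
probability at least $1-\delta$, and
$\mathbb{E}[\size{w}]=O_{\omega,\eta}\bigl(r^{1+\eta}n^2(n+\log\frac1\delta)/\eps^2\bigr)$.
\end{theorem}

\begin{proof}
Let $F(x)>0$. Apply Theorem~\ref{thm:pairs} to a non-empty set $S$ of at most
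$r$ variables that determines $f_i$. Since $T(x_{ee'})\le F(x)$, we get
\[
 \frac{f_i(x)}{F(x)}
 \le Cr^{1+\eta}\sum_{e,e'\in E}\frac{f_i[x_{ee'}]}{F(x)}
 \le Cr^{1+\eta}\sum_{e,e'\in E}\frac{f_i[x_{ee'}]}{T(x_{ee'})}
 \le\widehat p_i.
\]
Exchanging the order of summation gives
$\sum_i\widehat p_i\le Cr^{1+\eta}|D|^2n^2$. Now apply
Theorem~\ref{thm:sampling}.
\end{proof}

To pass from $\omega$ to languages, we need the following known facts. They are
Proposition~3, Theorem~4 and Corollary~1 in the arXiv version of~\cite{TZ16}.

\begin{theorem}[\cite{HKP14,KTZ15,TZ16}]\label{thm:known}
Let $\Gamma$ be a language.
\begin{enumerate}[label=(\roman*)]
\item If $\Gamma$ has a binary symmetric fractional polymorphism, then
$\mathrm{VCSP}(\Gamma)$ is solved in polynomial time by its basic linear
programming relaxation.
\item If $\Gamma$ is a core, then every $a\in D$ is the unique minimiser of some
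unary $\Gamma$-expressible function.
\item If $\Gamma$ is a core with a binary symmetric fractional polymorphism,
then it has one whose operations are idempotent, i.\,e., satisfy $g(a,a)=a$.
\item If $\Gamma$ is a core without a binary symmetric fractional polymorphism,
then some binary $\Gamma$-expressible function has exactly the minimisers
$(a,b)$ and $(b,a)$, for some $a\ne b$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
Take $\omega$ from Theorem~\ref{thm:known}\,(iii). By idempotence,
Inequality~\eqref{eq:convex} survives fixing variables. It also survives
non-negative linear combinations, adding constants and minimising over
variables. So all $\Gamma$-expressible functions are $\omega$-convex, and
$\omega$ is rigid by Theorem~\ref{thm:known}\,(ii). Run
Algorithm~\ref{alg:main} with $\delta=1/4$. By Theorem~\ref{thm:algorithm} and
Markov's inequality, it returns a sparsifier of the required size with
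probability at least $1/2$. Up to the constant $c$ in~\eqref{eq:express}, each
min-marginal is the optimum of an instance of $\mathrm{VCSP}(\Gamma_c)$. It can
thus be computed in polynomial time by Theorem~\ref{thm:known}\,(i).
\end{proof}

\begin{remark}
Rigidity cannot be dropped from Theorem~\ref{thm:algorithm}. If $D=\{0,1\}$ and
$\omega$ is concentrated on $\min$, then every monotone function is
$\omega$-convex. In the sum of the monomials $\prod_{e\in S}x_e$ with
$|S|=\lfloor n/2\rfloor$, each monomial is the only positive term at some $x$,
so none can be omitted.
\end{remark}

\section{Approximation by Pairwise Min-Marginals}
\label{sec:marginals}

Throughout this section $\omega$ is rigid, ``convex'' means $\omega$-convex, and
constants depend only on $\omega$ and $\eta$. Put $d=|D|$ and
$\omega_0=\min_{g\in\Omega}\omega(g)$. We scale the functions $u_a$ so that
$1\le u_a(b)\le M$ for $b\ne a$, where $M\ge1$ is a constant. Convex functions
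take values in $[0,\infty]$, and parts of partitions may be empty.

The proof has three steps. We first show that fixing two sets of variables
together is cheap if each set is cheap on its own and all pairs of small pieces
are cheap (Lemma~\ref{lem:split}). We then remove the assumption on the two
sets, obtaining a bound in terms of the largest pairwise min-marginal
(Corollary~\ref{cor:max}). Finally, we replace the maximum by the sum
in~\eqref{eq:pairs}.

\subsection{Preliminaries}

A set $R\subseteq D^E$ is \emph{closed} if $g(y,z)\in R$ for all $y,z\in R$ and
$g\in\Omega$. We write $\gen X$ for the smallest closed set containing $X$, and
$R_I$ for the projection of $R$ to $I$. Projections of closed sets are closed.
If $f$ is convex, then the set where $f$ is finite is closed, and so is the set
of minimisers of $f$ on any closed set. Moreover, $a\mapsto f[a]$ is convex on
$D^I$, and $f[x_I]$ is non-decreasing in $I$.

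Since $f\ge0$, Inequality~\eqref{eq:convex} gives
\begin{align}
 f(g(y,z))&\le\omega_0^{-1}\max\{f(y),f(z)\}&&\text{for all }g\in\Omega,
 \label{eq:one}\\
 \min_{g\in G}f(g(y,z))&\le f(y)+f(z)&&\text{whenever }G\subseteq\Omega,\ \omega(G)=\tfrac12.
 \label{eq:half}
\end{align}

A \emph{term} is a binary operation on $D$ obtained from the two projections by
composing operations from $\Omega$. Terms are idempotent, and there are at most
$L=d^{d^2}$ of them. The set $\gen{y,z}$ consists of the tuples $\tau(y,z)$ with
$\tau$ a term. By~\eqref{eq:one}, there is a constant $K\ge1$ such that
\begin{equation}\label{eq:term}
 f(\tau(y,z))\le K\bigl(f(y)+f(z)\bigr)
\end{equation}
for all convex $f$ and all terms $\tau$.

An \emph{edge} is a closed set with two elements. For an edge $\{y,z\}$, let
$G(y,z)=\{g\in\Omega:g(y,z)=y\}$. The proof of the next lemma is a polyhedral
form of the hyperplane argument for unary functions in~\cite{TZ16}.

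\begin{lemma}\label{lem:edges}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every edge $\{y,z\}$ satisfies $\omega(G(y,z))=1/2$.
\item For all $y,z\in D^E$ there is a sequence $y=z^0,z^1,\dots,z^L=z$ in
$\gen{y,z}$ whose consecutive members are equal or form an edge.
\end{enumerate}
\end{lemma}

\begin{proof}
For $b\in D^E$, the function $U_b(v)=\sum_e u_{b_e}(v_e)$ is convex and vanishes
exactly at $b$. Applying~\eqref{eq:convex} to $U_z$ on an edge $\{y,z\}$ gives
$\omega(G(y,z))\le1/2$. The same holds for its complement $G(z,y)$, which
proves~(i).

For~(ii), put $B=\gen{y,z}$ and $\pi(v)=(U_b(v))_{b\in B}$. Consider the pointed
polyhedron
\[
 Q=\operatorname{conv}\pi(B)+\Rnn^B.
\]
The points $\pi(v)$ for $v\in B$ are distinct. Each is a vertex of $Q$, being
the unique minimiser of $q\mapsto q_v+\xi\sum_bq_b$ for small $\xi>0$, and $Q$
has no other vertices. Suppose that the segment from $\pi(v)$ to $\pi(v')$ is a
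one-dimensional face of $Q$. It minimises a linear function whose coefficients
$\lambda_b$ are necessarily non-negative. Then $\{v,v'\}$ is the set of
minimisers on $B$ of the convex function $\sum_b\lambda_bU_b$, so it is an edge.
The vertices of a pointed polyhedron are connected by its bounded
one-dimensional faces. As $|B|\le L$, the claim follows.
\end{proof}

\subsection{Splitting into Blocks}

We start by modifying a tuple $y$ so that half of the operations cannot use it
to disturb another tuple $z$. It is essential that $f(y)$ has coefficient
exactly $1$ in the resulting bound. Put $C_1=Md^2/\omega_0$.

\begin{lemma}\label{lem:push}
Let $f$ be convex, let $f(y),f(z)<\infty$, and let $G\subseteq\Omega$ satisfy
$\omega(G)=1/2$. There is a tuple $y'$, obtained from $y$ by finitely many maps
$v\mapsto g(v,z)$ with $g\in G$, such that
\[
 f(y')\le f(y)+C_1f(z)\qquad\text{and}\qquad
 g(y',z)=z\quad\forall g\in\Omega\setminus G.
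\]
\end{lemma}

\begin{proof}
Let $Y\subseteq\gen{y,z}$ be the set of tuples obtainable in this way, including
$y$. Choose a set $E_0\subseteq E$ with one representative $e$ of each pair
$(y_e,z_e)$ that occurs, and put $U(v)=\sum_{e\in E_0}u_{z_e}(v_e)$. A member of
$\gen{y,z}$ is determined by its restriction to $E_0$. Hence $U(z)=0$ and
$1\le U(v)\le Md^2$ for all other $v\in\gen{y,z}$.

Let $\lambda>f(z)/\omega_0$ and let $y'$ minimise the convex function
$f+\lambda U$ on $Y$. Apply~\eqref{eq:convex} to this function at $y'$ and $z$.
The operations in $G$ contribute at least $\frac12(f+\lambda U)(y')$ to the
left-hand side. Therefore
\[
 \sum_{g\in\Omega\setminus G}\omega(g)\,\lambda\,U(g(y',z))
 \le\frac{f(z)}2<\lambda\omega_0,
\]
which forces $g(y',z)=z$ for all $g\in\Omega\setminus G$. Also,
$f(y')\le f(y)+\lambda U(y)\le f(y)+\lambda Md^2$. Since $Y$ is finite, we may
let $\lambda$ decrease to $f(z)/\omega_0$.
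\end{proof}

\begin{lemma}\label{lem:merge}
Let $f$ be convex and $x\in D^E$. Let $I,J_1,J_2\subseteq E$ be pairwise
disjoint, put $J=J_1\cup J_2$, and let $\{c,c'\}\subseteq D^I$ be an edge. Then
\[
 f[c,x_J]\ \le\ f[c,x_{J_1}]+f[c,x_{J_2}]+2C_1f[c',x_J].
\]
\end{lemma}

\begin{proof}
We may assume that the three min-marginals on the right are finite. Let them be
attained by $y^1$, $y^2$ and $z$, respectively. Apply Lemma~\ref{lem:push} with
$G=G(c,c')$ to $y^1,z$ and to $y^2,z$, obtaining $v^1$ and $v^2$. By the choice
of $G$ and by idempotence, $v^j$ still equals $c$ on $I$ and $x$ on $J_j$.

Let $g\in\Omega\setminus G$. The tuple $g(v^1,v^2)$ equals $c$ on $I$. For
$e\in J_1$ we have $v^1_e=x_e=z_e$, so
$g(v^1_e,v^2_e)=g(v^2_e,z_e)=z_e=x_e$. The same holds on $J_2$ by symmetry.
Applying~\eqref{eq:half} to $\Omega\setminus G$ yields
\[
 f[c,x_J]\le f(v^1)+f(v^2)\le f(y^1)+f(y^2)+2C_1f(z).\qedhere
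\]
\end{proof}

Iterating Lemma~\ref{lem:merge} along a binary tree loses only the
polylogarithmic factor
\[
 P(t)=K(1+2C_1\log_2t)^L.
\]

\begin{lemma}\label{lem:split}
Let $f$ be convex, let $x\in D^E$ and let $t$ be a power of two. Let
$I,J\subseteq E$ be disjoint, with partitions $I_1,\dots,I_t$ and
$J_1,\dots,J_t$. Then
\begin{align}
 f[x_{I\cup J}]&\le P(t)\Bigl(\sum_{b=1}^t f[x_{I\cup J_b}]+t\,f[x_J]\Bigr),
 \label{eq:split1}\\
 f[x_{I\cup J}]&\le P(t)^2\Bigl(\sum_{a,b=1}^t f[x_{I_a\cup J_b}]
   +t^2f[x_I]+t^2f[x_J]\Bigr).
 \label{eq:split2}
\end{align}
\end{lemma}

\begin{proof}
Let $W$ be the expression in parentheses in~\eqref{eq:split1}, which we may
assume to be finite. Let $y$ attain $f[x_J]$. Take a sequence
$y=z^0,\dots,z^L=x$ from Lemma~\ref{lem:edges}, write
$z^\ell=\tau_\ell(y,x)$ with $\tau_\ell$ a term, and put $c^\ell=z^\ell_I$.
Consecutive $c^\ell$'s are equal or form an edge, and $c^L=x_I$.

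Place $J_1,\dots,J_t$ at the leaves of a complete binary tree, and associate
with each node the union $J'$ of the sets below it. Let $A(\ell,h)$ be the sum
of $f[c^\ell,x_{J'}]$ over the nodes of height $h$. We have three estimates.
\begin{itemize}
\item The tuple $y$ shows that $A(0,h)\le tf(y)\le W$.
\item If $y^b$ attains $f[x_{I\cup J_b}]$, then $\tau_\ell(y,y^b)$ equals
$c^\ell$ on $I$ and $x$ on $J_b$. So $A(\ell,0)\le KW$ by~\eqref{eq:term}.
\item For $\ell,h\ge1$ we have $A(\ell,h)\le A(\ell,h-1)+2C_1A(\ell-1,h)$. This
is trivial if $c^\ell=c^{\ell-1}$, and follows from Lemma~\ref{lem:merge}
otherwise.
\end{itemize}
Thus $A_\ell=\max_hA(\ell,h)$ satisfies $A_0\le KW$ and
$A_\ell\le KW+2C_1(\log_2t)A_{\ell-1}$. By induction,
$A_\ell\le KW(1+2C_1\log_2t)^\ell$. As $f[x_{I\cup J}]=A(L,\log_2t)$, this
proves~\eqref{eq:split1}.

Applying~\eqref{eq:split1} with $J_b$ and $I$ in the roles of $I$ and $J$ gives
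\[
 f[x_{I\cup J_b}]\le P(t)\Bigl(\sum_af[x_{I_a\cup J_b}]+tf[x_I]\Bigr).
\]
Substituting this into~\eqref{eq:split1} and using $P(t)\ge1$
proves~\eqref{eq:split2}.
\end{proof}

\begin{corollary}\label{cor:small}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $s$ there is a number $c_s$ such that
$f[x_S]\le c_s\max_{e,e'\in S}f[x_{ee'}]$ for all convex $f$, all $x$ and all
$S$ with $1\le|S|\le s$.
\item Let $R$ be closed and $S\ne\varnothing$. If $a\in D^S$ satisfies
$a_{ee'}\in R_{\{e,e'\}}$ for all $e,e'\in S$, then $a\in R_S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $c_1=c_2=1$. If $|S|\ge3$, partition $S$ into non-empty sets $I,J_1,J_2$
and use~\eqref{eq:split1} with $t=2$. Only non-empty proper subsets of $S$ occur
on the right, so $c_s=4P(2)c_{s-1}$ suffices. For~(ii), apply~(i) to the convex
function that is $0$ on $R$ and $\infty$ elsewhere.
\end{proof}

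\begin{remark}
By the Baker--Pixley theorem~\cite{BP75}, part~(ii) says that the operations in
$\Omega$ generate a majority operation. The weaker near-unanimity condition
arises in the work of Dalmau, Krokhin and Manokaran~\cite{DKM18} on
constant-factor approximation of finite-valued CSPs. We will not use either
result.
\end{remark}

\subsection{A Nearly Quadratic Bound}

We now remove the terms $f[x_I]$ and $f[x_J]$ from~\eqref{eq:split2}. The idea
is to find a cheap tuple $y$ that can be mixed freely with $x$, and then to walk
from $y$ to $x$ along edges. Since we must also control the mixtures, we first
prove a statement about all tuples of finite cost at once.

\begin{lemma}\label{lem:uniform}
There is a constant $C_2$ with the following property. Let $f$ be convex and let
$R=\{y:f(y)<\infty\}$. Suppose that $f[y_{ee'}]\le\sigma$ for all $y\in R$ and
$e,e'\in E$. Then $f[y_I]\le C_2|I|^{2+\eta}\sigma$ for all $y\in R$ and all
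non-empty $I\subseteq E$.
\end{lemma}

\begin{proof}
Put $\gamma=2+\eta$. We may assume that $R\ne\varnothing$. Choose $x\in R$ and a
non-empty set $S$ that maximise $f[x_S]/|S|^\gamma$, and let $s=|S|$. We may
assume that the maximum is positive, and scale $f$ and $\sigma$ so that
$f[x_S]=1$. It suffices to bound $s$ by a constant $s_0$, for then the maximum
is at most $f[x_S]\le c_{s_0}\sigma$ by Corollary~\ref{cor:small}\,(i).

We will derive a contradiction for large $s$. In each of its finitely many uses,
``large'' refers to a threshold independent of $E$, $f$, $x$ and $S$. By
maximality and the monotonicity of min-marginals,
\begin{equation}\label{eq:decay}
 f[y_I]\le\beta^\gamma\qquad
 \text{whenever }y\in R,\ I\subseteq S\text{ and }\max\{|I|,1\}\le\beta s.
\end{equation}
For $t\le s$, any subset of $S$ has a partition into $t$ parts of size at most
$2s/t$, which we call \emph{balanced}. By~\eqref{eq:decay}, we have
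$f[y_I]\le(4/t)^\gamma$ if $y\in R$ and $I$ is a union of two such parts.

\medskip\noindent\textbf{Claim A.}
\emph{For all $\theta>0$ and integers $q\ge1$ there is
$\rho=\rho_A(\theta,q)\in(0,1]$ such that the following holds for large $s$. If
$y\in R$ and $I_1,\dots,I_q\subseteq S$ satisfy $f[y_{I_j}]\le\rho$ for all $j$,
then $f[y_{I_1\cup\dots\cup I_q}]\le\theta$.}

\smallskip
By induction on $q$, it suffices to treat two sets, and by monotonicity we may
take them to be disjoint. With balanced partitions, \eqref{eq:split2} gives
\[
 f[y_{I_1\cup I_2}]\le P(t)^2\bigl(4^\gamma t^{-\eta}+2t^2\rho\bigr).
\]
Since $P$ is polylogarithmic, this is at most $\theta$ if we first choose $t$
large and then $\rho$ small. This proves Claim~A.

\medskip\noindent\textbf{Claim B.}
\emph{For all $\theta>0$ there is $\rho=\rho_B(\theta)\in(0,1]$ such that the
following holds for large $s$. If $y\in R$ and $I\subseteq S$ satisfy
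$f[y_I]\le\rho$ and $\prod_{e\in I}\{x_e,y_e\}\subseteq R_I$, then
$f[x_I]\le\theta$.}

\smallskip
If a closed set contains a product, then by idempotence it also contains the
product in which one factor is replaced by its closure. Hence
$\prod_{e\in I}\gen{x_e,y_e}\subseteq R_I$. Take a sequence from $y_I$ to $x_I$
as in Lemma~\ref{lem:edges}, and let $z\ne z'$ be consecutive members. Then the
whole cube $\prod_{e\in I}\{z_e,z'_e\}$ lies in $R_I$.

Let $I_1,\dots,I_t$ be a balanced partition of $I$. Let $v^a$ be equal to $z'$
on $I_a$ and to $z$ on $I\setminus I_a$. This tuple extends to a member of $R$,
so~\eqref{eq:decay} applies to it. Use~\eqref{eq:split1} with the sets $I_a$ and
$I\setminus I_a$, partitioning the latter into the other $I_b$'s and one empty
part. We obtain
\[
 f[v^a]\le P(t)\bigl(t(4/t)^\gamma+tf[z]\bigr).
\]
When an operation from $G(z',z)$ is applied to two tuples of the cube, it
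returns $z'_e$ at every $e$ where at least one of them has $z'_e$, and $z_e$
elsewhere. Combining $v^1,\dots,v^t$ one after another by such operations
therefore gives $z'$. By~\eqref{eq:half} for the convex function
$a\mapsto f[a]$ on $D^I$,
\[
 f[z']\le\sum_{a=1}^tf[v^a]\le P(t)\bigl(4^\gamma t^{-\eta}+t^2f[z]\bigr).
\]
So for every $\theta'>0$ there is $\rho'\in(0,\theta']$ such that, for large
$s$, $f[z]\le\rho'$ implies $f[z']\le\theta'$. Applying this $L$ times proves
Claim~B.

\medskip
It remains to cover most of $S$ by a bounded number of sets to which Claim~B
applies. For $e\in S$ and $b\in D$, the obstructions to mixing are recorded by
\[
 X(e,b)=\{e'\in S\setminus\{e\}:\text{ no }y\in R\text{ has }
 y_{e'}=x_{e'}\text{ and }y_e=b\}.
\]
We will hit the large sets $X(e,b)$ by a random sample, as in the construction
of $\eps$-nets~\cite{HW87}, and deal with the small ones by colouring. Trying
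$d+1$ scales will rule out sets of intermediate size.

Put $\theta=\rho_A(1/2,d+2)$ and $\Delta_0=1$. For $j=0,\dots,d$, put
\[
 \rho_j=\rho_B\bigl(\rho_A(\theta,2\Delta_j+1)\bigr)
\]
and choose an integer $\Delta_{j+1}>\Delta_j$ with
$\exp(-\rho_j\Delta_{j+1}/2)\le\theta/(d(d+1))$. All these numbers are
constants, so we may assume that $\theta s\ge1$ and $\rho_js\ge1$.

Fix $j$. Draw $\lfloor\rho_js\rfloor\ge\rho_js/2$ independent uniform elements
of $S$, forming a set $T_j$. It misses a given set of more than $\Delta_{j+1}$
elements with probability at most $\theta/(d(d+1))$. Let $Z_j$ consist of those
$e\in S$ for which $T_j$ misses some $X(e,b)$ of size greater than
$\Delta_{j+1}$. By averaging, we can fix $T_j$ so that
$|Z_j|\le\theta s/(d+1)$.

Let $y^j$ attain $f[x_{T_j}]$. By~\eqref{eq:decay}, we have $f(y^j)\le\rho_j$,
and in particular $y^j\in R$. The tuple $y^j$ itself shows that
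$T_j\cap X(e,y^j_e)=\varnothing$ for every $e\in S$. Consequently,
\begin{equation}\label{eq:net}
 |X(e,y^j_e)|\le\Delta_{j+1}\qquad\forall e\in S\setminus Z_j.
\end{equation}
Put $S_j=\{e\in S:|X(e,y^j_e)|\le\Delta_j\}$ and $Z=Z_0\cup\dots\cup Z_d$.
Consider $e\in S\setminus Z$. One of the $d+1$ disjoint intervals
$(\Delta_j,\Delta_{j+1}]$ contains none of the $d$ numbers $|X(e,b)|$. For this
$j$, Inequality~\eqref{eq:net} gives $e\in S_j$. Therefore
\begin{equation}\label{eq:cover}
 S=Z\cup S_0\cup\dots\cup S_d.
\end{equation}

As $|Z|\le\theta s$, we have $f[x_Z]\le\theta$ by~\eqref{eq:decay}. To bound
$f[x_{S_j}]$, form a graph on $S_j$ by joining each $e$ to the members of
$X(e,y^j_e)\cap S_j$. Every subgraph has average degree at most $2\Delta_j$, so
the graph has a proper colouring with $2\Delta_j+1$ colours. Let $I$ be a
non-empty colour class. For distinct $e,e'\in I$, all four pairs in
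$\{x_e,y^j_e\}\times\{x_{e'},y^j_{e'}\}$ belong to $R_{\{e,e'\}}$. Two of them
come from $x$ and $y^j$, and the other two are present because $e$ and $e'$ are
not adjacent. By Corollary~\ref{cor:small}\,(ii),
$\prod_{e\in I}\{x_e,y^j_e\}\subseteq R_I$. (This is trivial for an empty
class.)

Claim~B now gives $f[x_I]\le\rho_A(\theta,2\Delta_j+1)$ for every colour class
$I$, and Claim~A gives $f[x_{S_j}]\le\theta$. A final application of Claim~A
to~\eqref{eq:cover} yields $f[x_S]\le1/2$, contradicting $f[x_S]=1$.
\end{proof}

\begin{corollary}\label{cor:max}
There is a constant $C_3$ such that
\[
 f[x_S]\le C_3|S|^{2+\eta}\max_{e,e'\in S}f[x_{ee'}]
\]
for all convex $f:D^E\to\Rnn$, all $x\in D^E$ and all non-empty $S\subseteq E$.
\end{corollary}

\begin{proof}
Let $\sigma_0$ be the maximum on the right. Define
\[
 R^0=\{y:f(y)\le\sigma_0\},\qquad
 R^{j+1}=\{g(y,z):y,z\in R^j,\ g\in\Omega\}.
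\]
These sets increase to $R=\gen{R^0}$, and $f\le\omega_0^{-j}\sigma_0$ on $R^j$
by~\eqref{eq:one}. Their projections to a set $\{e,e'\}$ have at most $d^2$
members, and each projection determines the next. So $R^{d^2}$ and $R$ have the
same projection to $\{e,e'\}$.

Let $f'$ equal $f$ on $R$ and $\infty$ elsewhere. Then $f'$ is convex and
satisfies the hypothesis of Lemma~\ref{lem:uniform} with
$\sigma=\omega_0^{-d^2}\sigma_0$. By the choice of $\sigma_0$ and
Corollary~\ref{cor:small}\,(ii), we have $x_S\in R_S$. Hence
$f[x_S]\le f'[x_S]\le C_2|S|^{2+\eta}\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairs}}

Write $S^*$ for the set in the theorem and $\varphi(I)=f[x_I]$. If $C\ge1$, then
Inequality~\eqref{eq:pairs} for $f-\min f$ implies the same inequality for $f$.
We may therefore assume that $\varphi(\varnothing)=0$. For $e\in S^*$ and
$I\subseteq S^*$, put
\[
 \mu_e=\max_{e'\in S^*}f[x_{ee'}],\qquad\mu(I)=\sum_{e\in I}\mu_e.
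\]
By Corollary~\ref{cor:max},
\begin{equation}\label{eq:maxrow}
 \varphi(I)\le C_3|I|^{2+\eta}\max_{e\in I}\mu_e
 \qquad\forall\,\varnothing\ne I\subseteq S^*.
\end{equation}
Thus there is a least $\Lambda\ge0$ such that
$\varphi(I)\le\Lambda|I|^{1+\eta}\mu(I)$ for all $I\subseteq S^*$. We must bound
$\Lambda$ by a constant. Suppose that $\Lambda>0$. Take a set $S\subseteq S^*$
with $\varphi(S)>0$ for which equality holds, and put $s=|S|$.

Fix a power of two $t$ with $P(t)^2\,4^{1+\eta}t^{-\eta}\le1/4$, and let
$q=4t^2P(t)^2$. If $s<t$, then~\eqref{eq:maxrow} gives $\Lambda\le C_3t$.
Otherwise, put
\[
 I=\{e\in S:\mu_e\le q\mu(S)/s\},\qquad J=S\setminus I.
\]
We have $|J|\le s/q$. By~\eqref{eq:maxrow} and by the choice of $\Lambda$,
respectively,
\[
 \varphi(I)\le C_3q\,s^{1+\eta}\mu(S),\qquad\varphi(J)\le\varphi(S)/q.
\]
Partition each of $I$ and $J$ into $t$ parts of size at most $2s/t$. Every
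element of $S$ lies in exactly $t$ of the sets $I_a\cup J_b$, so
\[
 \sum_{a,b}\varphi(I_a\cup J_b)
 \le\Lambda(4s/t)^{1+\eta}\,t\,\mu(S)=4^{1+\eta}t^{-\eta}\varphi(S).
\]
Substituting into~\eqref{eq:split2}, we get
\[
 \varphi(S)\le\tfrac14\varphi(S)+t^2P(t)^2\varphi(I)+\tfrac14\varphi(S).
\]
Hence $\varphi(S)\le\frac q2\varphi(I)$, and so $\Lambda\le C_3q^2/2$. \qed

\section{Hard Languages}
\label{sec:hard}

For the lower bound, we use standard gadgets to build long clauses from the
hardness condition in Theorem~\ref{thm:known}\,(iv).

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii)]
After renaming two labels and subtracting a constant, there is a non-negative
$\Gamma$-expressible function $h$ with zero set $\{(0,1),(1,0)\}$. Call a
non-empty relation \emph{attainable} if it is the zero set of a non-negative
$\Gamma$-expressible function. Conjunction, existential quantification and
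fixing variables preserve attainability whenever the result is non-empty. The
set of minimisers of a $\Gamma$-expressible function on an attainable relation
is attainable too. To see this, add a sufficiently large multiple of the
function defining the relation and subtract the minimum.

Boolean disequality is attainable by means of $h$. Subject to the Boolean
constraints $x_j\ne x'_j$ for $j=1,2,3$, minimise
\[
 \sum_{1\le j<\ell\le3}\bigl(h(x_j,x_\ell)+h(x'_j,x'_\ell)\bigr).
\]
This sum equals the positive number $h(0,0)+h(1,1)$ times the number of equal
pairs among $x_1,x_2,x_3$. So the ternary Boolean not-all-equal relation
$\mathrm{NAE}$ is attainable. Write $\mathrm{OR}_r=\{0,1\}^r\setminus\{0^r\}$.
We have
\begin{align*}
 \mathrm{OR}_3(x_1,x_2,x_3)&\iff\exists y\ne y':\
   \mathrm{NAE}(x_1,x_2,y)\wedge\mathrm{NAE}(y',x_3,0),\\
 \mathrm{OR}_{r+1}(x_1,\dots,x_{r+1})&\iff\exists y\ne y':\
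   \mathrm{OR}_r(x_1,\dots,x_{r-1},y)\wedge\mathrm{OR}_3(y',x_r,x_{r+1}).
\end{align*}
Shorter clauses arise by fixing variables to $0$. Thus every $\mathrm{OR}_r$ is
attainable.

For each $r$-element set $S\subseteq E$, let $f_S$ be a non-negative
$\Gamma$-expressible function of $x_S$ with zero set $\mathrm{OR}_r$. At the
tuple that is $0$ on $S$ and $1$ elsewhere, $f_S$ is the only positive summand
of $\sum_{S'}f_{S'}$. Every sparsifier must therefore retain it.
\end{proof}

\appendix

\section{A Cubic Lower Bound at Arity Three}
\label{app:cubic}

We show that, for fixed $r\ge3$, the dependence on $n$ in
Theorem~\ref{thm:main}\,(i) cannot be improved in general.

\begin{proposition}
There is a core $\Gamma$ on three labels, with a binary symmetric fractional
polymorphism, such that the following holds for every $m\ge1$. Some sum of
non-negative ternary functions from $\Gamma$ on $3m$ variables has no
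$\frac1{15}$-sparsifier of size less than $m^3/2$.
\end{proposition}

\begin{proof}
Let $D=\{1,0,-1\}$. Consider three commutative idempotent operations
$\wedge_0,\vee_0,\vee_1$. On a pair $\{0,a\}$ they return $0,a,a$, and on
$\{1,-1\}$ they return $0,0,1$, respectively. Let $\omega$ give them the weights
$\frac12,\frac14,\frac14$. The $\omega$-convex functions are the
$\frac12$-bisubmodular functions of Huber, Krokhin and Powell. By their
characterisation~\cite{HKP14}, a function is $\omega$-convex if and only if it
is submodular on every orthant $\prod_e\{0,a_e\}$ with $a_e\in\{1,-1\}$
(ordered with $0$ at the bottom), and every unary function $u$ obtained by
fixing all other variables satisfies
\begin{equation}\label{eq:skew}
 3u(0)\le u(1)+2u(-1).
\end{equation}
We write unary functions as triples $(u(1),u(0),u(-1))$. Let $\Gamma$ consist of
$(0,1,2)$, $(1,0,1)$, $(3,1,0)$ and the non-negative function
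\[
 f(x,y,z)=2\max\{0,-x-y\}-\mathbf 1_{x=y=z=-1}+2\cdot\mathbf 1_{z=1}.
\]
The three unary functions satisfy~\eqref{eq:skew} and make $\Gamma$ a core. On
each orthant, the first term of $f$ is modular or a multiple of a directed cut
function, the second is zero or a negated monomial, and the third is modular.
Up to additive constants, the unary restrictions of $f$ are
\[
 (0,0,0),\quad(0,0,2),\quad(0,2,4),\quad(0,2,3),\quad(2,0,0),\quad(2,0,-1).
\]
All of them satisfy~\eqref{eq:skew}. So $\omega$ is a fractional polymorphism
of $\Gamma$.

Let $w$ be a $\frac1{15}$-sparsifier of
$F=\sum_{i,j,\ell=1}^mf(x_i,y_j,z_\ell)$. Fix $i$ and $j$, and put
$T=\{\ell:w_{ij\ell}\ne0\}$. Set $x_i=y_j=-1$, and set all other $x$- and
$y$-variables to $1$. For $z\in\{0,-1\}^m$, only the summands with indices $i,j$
are nonzero. If $z=0$, then $F=4m$. Changing $z_\ell$ to $-1$ for all
$\ell\notin T$ gives $F=3m+|T|$ and leaves the sparsified sum unchanged. Hence
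\[
 \tfrac{14}{15}\cdot4m\le\tfrac{16}{15}\,(3m+|T|),
\]
i.\,e., $|T|\ge m/2$. Summing over the $m^2$ pairs $(i,j)$ completes the proof.
\end{proof}

\end{document}
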